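\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{A Short Analysis of Random Projections for the\\ Nonnegative Least-Squares Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boutsidis and Drineas showed that a tall Nonnegative Least Squares (NNLS) problem can be solved to relative error by applying a randomized Hadamard transform and keeping a few random rows. The difficulty in their theorem is to show that the retained rows preserve the lengths of all vectors in a subspace. Earlier proofs take this from the general theory of matrix concentration. We prove it directly, in under a page. The trace moment generating function of the sampled Gram matrix is a sum with one term per row, and its derivative is the same sum with each row forced into the sample in its own term. A binomial expansion compares the two sums term by term. The resulting proof of the full theorem invokes no concentration theorem, trace inequality, or symmetrization. It also shows that the unspecified constant in the theorem can be taken to be one.
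\end{abstract}

\section{Introduction}

Nonnegative least squares asks for the point nearest to a target vector in the cone generated by the columns of a matrix.

\begin{definition}\textsc{[Nonnegative Least Squares (NNLS)]}\\
The input is $A\in\R^{n\times d}$ and $b\in\R^n$. The output is a minimizer $x_{opt}$ of $\norm{Ax-b}^2$ over all $x\in\R^d$ with $x\ge0$.
\end{definition}

Such problems arise when images or documents are modelled as additive mixtures, and $n$ is then often far larger than $d$. The \textsc{RandomizedNNLS} algorithm of Boutsidis and Drineas~\cite{BD09}, recalled in Section~\ref{sec:algo}, replaces the $n$ equations by about $r$ random combinations of them and solves the small problem exactly. In this paper we give a simpler proof of their main result.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1]$, $A\in\R^{n\times d}$ and $b\in\R^n$. Suppose that the integer $r$ satisfies $2\le r<n$ and
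\begin{equation}\label{eq:hyp}
\frac{r}{\log r}\ \ge\ \frac{342\,c_o^2\,(d+1)\log n}{\epsilon^2},
\end{equation}
where $c_o\ge1$. Then, with probability at least $0.5$, the nonnegative vector $\tilde x_{opt}$ computed by \textsc{RandomizedNNLS} satisfies
\begin{equation}\label{eq:goal}
\norm{A\tilde x_{opt}-b}^2\ \le\ (1+\epsilon)\min_{x\ge0}\norm{Ax-b}^2 ,
\end{equation}
and is found in time $O(nd\log r)+T_{NNLS}(r,d)$.
\end{theorem}

As in~\cite{BD09}, $T_{NNLS}(r,d)$ stands for the one call to an exact solver on the small problem. That problem has $d$ columns and a random number of rows with mean $r$; Section~\ref{sec:time} bounds this number. In~\cite{BD09} the constant $c_o$ is only said to be sufficiently large.

Our contribution is the proof of the sampling estimate in Section~\ref{sec:sampling}. If $M$ is the sampled Gram matrix and $R$ bounds the contribution of one row, we show that $F(\theta)=\E\tr e^{\theta M}$ satisfies $F'\le e^{\theta R}F$ for $\theta\ge0$, and the reverse inequality for $\theta\le0$. One integration then controls both ends of the spectrum of $M$. The only tools from matrix theory are the spectral theorem and the exponential series.

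Section~\ref{sec:background} fixes notation and describes the earlier proofs. Section~\ref{sec:algo} states the algorithm, proves Theorem~\ref{thm:main}, and accounts for the running time. Section~\ref{sec:conclusions} concludes.

\section{Background and related work}\label{sec:background}

We write $[n]=\{1,\dots,n\}$, and $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. The symbols $\log$ and $\ln$ denote the binary and natural logarithms. Following~\cite{BD09}, we take $n$ to be a power of two, which can be arranged by appending zero rows. The normalized Hadamard--Walsh matrices are
\begin{equation}\label{eq:had}
H_1=[1],\qquad H_n=\frac1{\sqrt2}\begin{bmatrix}H_{n/2}&H_{n/2}\\ H_{n/2}&-H_{n/2}\end{bmatrix}.
\end{equation}
The matrix $H_n$ is orthogonal and its entries are $\pm1/\sqrt n$.

The results below are cited for credit and comparison. None is assumed in our proofs.

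\subsection{Random projections for least-squares problems}

The randomized Hadamard transform was introduced to dimension reduction by Ailon and Chazelle~\cite{AC06}. Sarl\'os~\cite{Sar06} and Drineas et al.~\cite{DMMS11} applied it to unconstrained regression. The analysis of NNLS in~\cite{BD09} has three steps: ($i$) the transform makes every row of an orthonormal basis short; ($ii$) sampling short rows nearly preserves all lengths in the subspace; ($iii$) a map that nearly preserves the length of every residual nearly preserves the optimum. We keep this outline, and our step ($iii$) is theirs.

The simplest earlier treatment of the first two steps that we know is Tropp's~\cite{Tro11}. It derives ($i$) from Ledoux's concentration inequality for convex functions of random signs, and ($ii$) from the matrix Chernoff inequality. For ($i$) we use instead a standard Gaussian averaging device, as in Hsu, Kakade and Zhang~\cite{HKZ12}. Recently Yang~\cite{Yan26} removed the logarithms from the number of rows by a cumulant analysis. That result concerns a different map, with two rounds of the transform.

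\subsection{Proofs of the sampling estimate}

Step ($ii$) carries the difficulty. The main earlier routes to it fall into three groups.

\emph{Symmetrization and matrix Khintchine inequalities.} Boutsidis and Drineas rely on a theorem of Rudelson and Vershynin~\cite{RV07}, which is proved this way. Tropp~\cite{Tro15} made the route elementary. One proves a trace inequality between geometric and arithmetic means, deduces a moment bound for matrix sums with random signs, reduces to such sums by symmetrization, and solves an inequality for the expected norm.

\emph{Trace inequalities for the exponential.} Ahlswede and Winter~\cite{AW02} use the Golden--Thompson inequality. Their bound suits identically distributed summands, but it loses a factor of the dimension when applied directly to the row-by-row sampling of~\cite{BD09}. Oliveira~\cite{Oli10} adapts their method to prove the Khintchine inequality needed in the first route. Tropp's matrix Chernoff inequality~\cite{Tro12} applies directly, and rests on Lieb's concavity theorem.

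\emph{Stein's method.} Mackey et al.~\cite{MJCFT14} bound the derivative of the trace moment generating function. They use an exchangeable pair, its conditional variance, and a mean value trace inequality derived from the generalized Klein inequality. Tropp~\cite{Tro25} combines Stein's method with Stahl's theorem to get finer bounds on the smallest eigenvalue.

Our argument is closest to~\cite{MJCFT14}, from which we take the plan of differentiating the trace moment generating function. Forcing one summand to be present is the size-bias coupling of scalar probability. Ghosh and Goldstein~\cite{GG11} used that coupling to prove concentration, and the scalar form of our differential inequality is in Arratia and Baxendale~\cite{AB15}. What we add is that Lemma~\ref{lem:one} carries the scalar argument over to sampled rows with no loss, and so replaces all the machinery listed above. (Integrating Lemma~\ref{lem:one} in $s$ gives the rank-one case of the Golden--Thompson inequality.) The statement of Lemma~\ref{lem:sample} is known, being a consequence of~\cite{Tro12}. We are not aware of an earlier appearance of this proof.

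\section{The algorithm and its analysis}\label{sec:algo}

\subsection{The \textsc{RandomizedNNLS} algorithm}

This is the algorithm of~\cite{BD09}, unchanged. All random choices are independent.

\begin{framed}
\noindent\textbf{Inputs:} $A\in\R^{n\times d}$, $b\in\R^n$, and a positive integer $r<n$.

\noindent\textbf{Output:} $\tilde x_{opt}\in\R^d$ with $\tilde x_{opt}\ge0$.
\begin{enumerate}
\item Draw an $n\times n$ diagonal matrix $D$ of uniform random signs.
\item Put $p=r/n$. For each $i\in[n]$, set $\xi_i=1$ with probability $p$ and $\xi_i=0$ otherwise.
\item Form $\tilde H$ from the rows $i$ of $H_n/\sqrt p$ for which $\xi_i=1$.
\item Return a minimizer $\tilde x_{opt}$ of $\norm{\tilde HD(Ax-b)}^2$ over $x\ge0$.
\end{enumerate}
\end{framed}

\subsection{The proof of Theorem~\ref{thm:main}}

\subsubsection{A row sampling result}\label{sec:sampling}

The first lemma says that, as seen from $v$, adding $vv^T$ to an exponent has no more effect than adding $\norm v^2I$.

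\begin{lemma}\label{lem:one}
Let $B\in\R^{k\times k}$ be symmetric and let $v\in\R^k$. For $s\ge0$,
\[
v^Te^{B+svv^T}v\ \le\ e^{s\norm v^2}\,v^Te^Bv .
\]
For $s\le0$ the reverse inequality holds.
\end{lemma}

\begin{proof}
Let $s\ge0$. The case $v=0$ is trivial, so after rescaling $v$ and $s$ we may assume $\norm v=1$. Adding $cI$ to $B$ multiplies both sides by $e^c$, so we may also assume that $B$ is positive semidefinite. By the spectral theorem, the numbers $\mu_\alpha=v^TB^\alpha v$ are then the moments $\E X^\alpha$ of a random variable $X\ge0$. They satisfy $\mu_\alpha\mu_\beta\le\mu_{\alpha+\beta}$, because $\E(X^\alpha-Y^\alpha)(X^\beta-Y^\beta)\ge0$ for an independent copy $Y$ of $X$.

Expand $v^T(B+svv^T)^\ell v$ into $2^\ell$ terms. A term with $j$ factors $svv^T$ has the form
\[
s^j\,(v^TB^{\alpha_0}v)(v^TB^{\alpha_1}v)\cdots(v^TB^{\alpha_j}v),
\qquad \alpha_0+\dots+\alpha_j=\ell-j,
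\]
and is therefore at most $s^j\mu_{\ell-j}$. Hence
\[
v^T(B+svv^T)^\ell v\ \le\ \sum_{j=0}^{\ell}\binom{\ell}{j}s^j\mu_{\ell-j}\ =\ v^T(B+sI)^\ell v .
\]
Divide by $\ell!$ and sum over $\ell\ge0$. For $s\le0$, apply the case just proved to the matrix $B+svv^T$ and the number $-s$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $v_1,\dots,v_n\in\R^k$ satisfy $\sum_iv_iv_i^T=I$ and $\norm{v_i}^2\le pR$ for all $i$, where $p\in(0,1]$. Let $\xi_1,\dots,\xi_n\in\{0,1\}$ be independent with mean $p$, and put $M=p^{-1}\sum_i\xi_iv_iv_i^T$. Then, for $\eta\in(0,1]$,
\[
\Pr\big[\norm{M-I}>\eta\big]\ \le\ 2k\,e^{-\eta^2/(4R)} .
\]
\end{lemma}

\begin{proof}
Let $M_i=M+p^{-1}(1-\xi_i)v_iv_i^T$ be the matrix obtained by forcing $\xi_i$ to be one. It is independent of $\xi_i$, and it equals $M$ when $\xi_i=1$. For $F(\theta)=\E\tr e^{\theta M}$ we have
\begin{align*}
F(\theta)&=\sum_i\E\,v_i^Te^{\theta M}v_i ,\\
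F'(\theta)=\E\tr\big(Me^{\theta M}\big)=\sum_i\E\,\frac{\xi_i}{p}\,v_i^Te^{\theta M_i}v_i&=\sum_i\E\,v_i^Te^{\theta M_i}v_i ,
\end{align*}
where the first line uses $\sum_iv_iv_i^T=I$. Compare the two sums on the right term by term, using Lemma~\ref{lem:one} with $B=\theta M$ and $s=\theta(1-\xi_i)/p$. Since $s\norm{v_i}^2$ lies between $0$ and $\theta R$,
\[
(\ln F)'(\theta)\le e^{\theta R}\quad\text{for }\theta\ge0,
\qquad
(\ln F)'(\theta)\ge e^{\theta R}\quad\text{for }\theta\le0 .
\]
Integrating from $F(0)=k$ gives, for either sign of $\theta$,
\[
F(\theta)\ \le\ k\exp\Big(\frac{e^{\theta R}-1}{R}\Big).
\]
As $e^x-1\le x+x^2$ for $|x|\le1$, it follows that $\E\tr e^{\theta(M-I)}\le ke^{R\theta^2}$ for $|\theta|\le1/R$.

Take $\theta=\eta/(2R)$. If $\norm{M-I}>\eta$, then $\tr e^{\theta(M-I)}+\tr e^{-\theta(M-I)}>e^{\theta\eta}$. By Markov's inequality this has probability at most $2ke^{R\theta^2-\theta\eta}=2ke^{-\eta^2/(4R)}$.
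\end{proof}

\subsubsection{A bound on the row norms}

Up to constants, the next statement is Lemma~3.3 of~\cite{Tro11}.

\begin{lemma}\label{lem:flat}
Let $U\in\R^{n\times k}$ have orthonormal columns, let $v_i^T$ be the $i$-th row of $H_nDU$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
n\norm{v_i}^2\ \le\ 2k+4\ln(n/\delta)\qquad\text{for all }i\in[n].
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $u_j^T$ be the rows of $U$. Then $w=\sqrt n\,v_i$ equals $\sum_j\pm u_j$ with independent uniform signs. Since $\cosh x\le e^{x^2/2}$, every $g\in\R^k$ satisfies
\[
\E\,e^{g^Tw}=\prod_j\cosh(g^Tu_j)\ \le\ e^{\norm{Ug}^2/2}=e^{\norm g^2/2}.
\]
Integrating both sides against the density $\pi^{-k/2}e^{-\norm g^2}$ gives $\E\,e^{\norm w^2/4}\le2^{k/2}\le e^{k/2}$. By Markov's inequality, $\norm w^2$ exceeds $2k+4\ln(n/\delta)$ with probability at most $\delta/n$. Take a union bound over $i$.
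\end{proof}

\subsubsection{Completing the proof}\label{sec:finish}

Put $k=d+1$ and $\eta=\epsilon/3$, and let $\delta\in(0,1)$. We show that \eqref{eq:goal} holds with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:suff}
n>r\ \ge\ \frac{72}{\epsilon^2}\Big(k+2\ln\frac{2n}{\delta}\Big)\ln\frac{4k}{\delta}.
\end{equation}

Choose $U\in\R^{n\times k}$ with orthonormal columns whose span contains $b$ and the columns of $A$. The rows $v_i^T$ of $H_nDU$ satisfy $\sum_iv_iv_i^T=I$. By Lemma~\ref{lem:flat}, except with probability $\delta/2$ over $D$, they also satisfy $\norm{v_i}^2\le pR$ with
\[
p=\frac rn,\qquad R=\frac{2k+4\ln(2n/\delta)}{r}.
\]
Fix such a $D$. Condition \eqref{eq:suff} says that $\eta^2/(4R)\ge\ln(4k/\delta)$. So Lemma~\ref{lem:sample} gives $\norm{M-I}\le\eta$, except with probability $\delta/2$ over the $\xi_i$.

Suppose that $\norm{M-I}\le\eta$. Every residual $Ax-b$ is of the form $Uy$, with $\norm{Uy}^2=y^Ty$ and $\norm{\tilde HDUy}^2=y^TMy$. Using this at $\tilde x_{opt}$ and at $x_{opt}$, and the optimality of $\tilde x_{opt}$ in between,
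\begin{align*}
(1-\eta)\norm{A\tilde x_{opt}-b}^2
&\le\norm{\tilde HD(A\tilde x_{opt}-b)}^2\\
&\le\norm{\tilde HD(Ax_{opt}-b)}^2
\le(1+\eta)\norm{Ax_{opt}-b}^2 .
\end{align*}
Since $\eta\le1/3$, we have $(1+\eta)/(1-\eta)\le1+3\eta=1+\epsilon$, and \eqref{eq:goal} follows.

Finally, \eqref{eq:hyp} implies \eqref{eq:suff} with $\delta=1/4$. Indeed, \eqref{eq:hyp} gives $n>r\ge342k$, and $k\ge2$. Hence $k+2\ln(8n)\le k+4\log n\le3k\log n$ and $\ln(16k)\le\ln r\le0.7\log r$. The right side of \eqref{eq:suff} is therefore at most
\begin{equation}\label{eq:slack}
\frac{152\,k\log n\log r}{\epsilon^2}\ \le\ \frac{152}{342}\,r .
\end{equation}
Thus \eqref{eq:goal} holds with probability at least $3/4$. The running time is verified in Section~\ref{sec:time}.

\subsection{How large must $r$ be?}

The proof uses only \eqref{eq:suff}, which is weaker than \eqref{eq:hyp} and allows any failure probability $\delta$. For constant $\delta$ it asks for
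\[
r=O\big((d+\log n)\log(d+1)/\epsilon^2\big)
\]
rows. This is the dependence on $d$ and $n$ obtained in~\cite{Tro11} for samples of fixed size, so the elementary argument costs nothing in these parameters. We do not claim that \eqref{eq:suff} is necessary for \eqref{eq:goal}.

\subsection{Running time analysis}\label{sec:time}

The number $m=\sum_i\xi_i$ of retained rows has mean $r$ and variance at most $r$. By Chebyshev's inequality, $m\le2r$ except with probability $1/r$.

Making the random choices and forming $DA$ and $Db$ takes $O(nd)$ time. To apply $\tilde H$ we use the trimmed transform of Ailon and Liberty~\cite{AL08}, whose analysis we repeat. If $z\in\R^n$ has halves $z'$ and $z''$, then by \eqref{eq:had} the halves of $H_nz$ are $H_{n/2}(z'\pm z'')/\sqrt2$. Recurse only into halves that contain a retained index. At depth $j$ there are at most $\min\{2^j,m\}$ calls, each costing $O(n/2^j)$. The total is
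\[
O\Big(n\sum_{j\ge0}\min\{1,m2^{-j}\}\Big)=O\big(n\log(m+2)\big).
\]
Doing this for the $d+1$ columns of $[DA\ \ Db]$ takes $O(nd\log r)$ time when $m\le2r$. The same bound holds in expectation, by concavity of the logarithm. All that remains is the call to the exact solver.

Under \eqref{eq:hyp}, the error bound \eqref{eq:goal} and the bound $m\le2r$ hold together with probability at least $3/4-1/r>0.5$. This completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
If $r$ is wanted as an upper bound on the number of rows rather than as their mean, run the algorithm with parameter $\lfloor r/2\rfloor$. By \eqref{eq:slack} this value still satisfies \eqref{eq:suff} with $\delta=1/4$, so \eqref{eq:goal} and $m\le r$ hold together with probability greater than $0.5$.

\section{Conclusions}\label{sec:conclusions}

We have proved the theorem of Boutsidis and Drineas from first principles, for their algorithm and with explicit constants. The matrix concentration it requires reduces to the scalar inequality $\E X^\alpha\,\E X^\beta\le\E X^{\alpha+\beta}$ and a first-order differential inequality. As they observed for their own analysis, nonnegativity plays no role, so the guarantee holds for any constraint set on which the minima are attained. The proof of Lemma~\ref{lem:sample} is also unchanged if row $i$ has its own probability $p_i\in(0,1]$ with $\norm{v_i}^2\le p_iR$, a condition that is not needed when $p_i=1$. It therefore covers sampling by leverage scores as well.

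\end{document}
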